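\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}[prop]{Lemma}
\newtheorem{cor}[prop]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[prop]{Definition}
\newtheorem{note}[prop]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\A}{\mathbf{A}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\sign}{sign}

\title{\LARGE\bf Extending a local stabilizer by hybrid backstepping: an exact condition and the optimal number of modes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study single-input systems in backstepping form, perturbed by terms that depend on the whole state and on the input and that grow sublinearly along the actual and virtual inputs. A continuous local stabilizer is given. We prove that a globally stabilizing hybrid feedback law exists if and only if a reduced system, in which the integrator states and the input are \emph{independent} controls, can be steered from everywhere into the projection of an estimate of the local basin. In that case three logic modes suffice, whatever the dimension and the number of backstepping steps, and the local stabilizer is preserved. In every dimension $n\geq2$ there is a system of this class for which two modes do not suffice. This extends a theorem of Stein Shiromoto, Andrieu and Prieur, and removes the smallness condition from their example.
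\end{abstract}

\section{Introduction}

Backstepping builds a global stabilizer from a triangular structure, one integrator at a time \cite{KKK}. When the input also enters the upper equations, the equation defining the control becomes implicit and may have no continuous solution. A local stabilizer is nevertheless often available, from the linearization for instance, and one would like to know when it can be made global.

Stein Shiromoto, Andrieu and Prieur \cite{SAP1} gave a sufficient condition for one backstepping step. They regard the input-dependent terms as bounded disturbances and dominate them, which makes a compact set practically stable. If this set lies in the local basin, the hysteresis of \cite{P01} unites the two controllers into a two-mode hybrid law. Their later paper \cite{SAP2} allows a hybrid local controller and checks the inclusion by matrix inequalities, under the same worst-case bounds. These are the closest results we know.

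Here the input-dependent terms are used rather than dominated. A large input moves the last state almost without moving the others. By alternating large and moderate inputs, one can therefore prescribe that state and its derivative independently. This leads to a condition that is necessary as well as sufficient, for any number of backstepping steps, provided that the perturbations are sublinear. The stabilizer has three modes, and we show that this number is optimal for the class. We also recover the two-mode conclusion of \cite{SAP1} under weaker hypotheses.

Several ingredients are classical. Turning a fast state into a control underlies the reductions of Agrachev and Sarychev \cite{AS} and Gurman \cite{Gur}, and the saturation method of Jurdjevic and Kupka \cite{JK}. Our open-loop Proposition \ref{prop:reach} is an instance of that idea. Controllability of bounded perturbations of triangular systems is proved in \cite{KP}. Asymptotically controllable systems admit patchy feedbacks \cite{AB} and hybrid stabilizers with countably many modes \cite{PGT,GPT}, and we borrow ordered patches from these works. To our knowledge, what is new is the exact criterion for this class, the use of the last state to store the index of the patch, which leaves three modes, and the matching lower bound. Synergistic backstepping \cite{MST} treats another problem, namely carrying a given hybrid law through an integrator.

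Section \ref{sec:problem} describes the systems and the controllers. The results are stated in Section \ref{sec:main}, applied to examples in Section \ref{sec:illustration} and proved in Section \ref{sec:proofs}. Section \ref{sec:conclusion} concludes.

\section{Problem statement}\label{sec:problem}

Let $2\leq m\leq n$ and $x=(x_1,\dots,x_m)\in\R^{n-m+1}\times\R^{m-1}$. Writing $x_{m+1}=u\in\R$ for the input, consider
\begin{equation}\label{eq:sys}
\left\{\begin{array}{rcll}
\dot x_1&=&f_1(x_1,x_2)+h_1(x,u),\\
\dot x_i&=&f_i(x_1,\dots,x_i)\,x_{i+1}+h_i(x,u),&2\leq i\leq m.
\end{array}\right.
\end{equation}
All functions are locally Lipschitz, and $f_2,\dots,f_m$ never vanish. We abbreviate \eqref{eq:sys} as $\dot x=F(x,u)$ and set $F_1=f_1+h_1$. The systems of \cite{SAP1,SAP2} correspond to $m=2$. The closed unit ball of any Euclidean space is denoted by $\B$.

\subsection{Assumptions}

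The first assumption is the local one of \cite{SAP1}.

\begin{assumption}[Local stabilizer]\label{as:local}
There are a positive definite and proper $\mathcal C^1$ function $V_\ell$, a continuous $\varphi_\ell:\R^n\to\R$ and $v_\ell>0$ such that
$\partial_xV_\ell(x)\cdot F(x,\varphi_\ell(x))<0$ whenever $0<V_\ell(x)\leq v_\ell$.
\end{assumption}

We call $\dot x=F(x,\varphi_\ell(x))$ the \emph{local loop}. Its solutions starting in $\{V_\ell\leq v_\ell\}$ converge to the origin, with $V_\ell$ nonincreasing.

In the second assumption, $h_i$ is viewed as a function of $(x_1,\dots,x_{m+1})$.

\begin{assumption}[Sublinear growth]\label{as:growth}
For $2\leq k\leq m$ and $1\leq i\leq k$,
$$\lim_{|s|\to\infty}\ s^{-1}h_i(x_1,\dots,x_k,s,0,\dots,0)=0,$$
locally uniformly in $(x_1,\dots,x_k)$.
\end{assumption}

For $m=2$ this only says that $h_1$ and $h_2$ are $o(|u|)$, locally uniformly in $x$. The last assumption concerns the \emph{reduced system}
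\begin{equation}\label{eq:red}
\dot\xi=F_1(\xi,v),\qquad v=(v_2,\dots,v_{m+1})\in\R^m,
\end{equation}
in which $x_2,\dots,x_m,u$ are replaced by $m$ unrelated inputs. Let $\mathbf O$ be the projection of $\{V_\ell<v_\ell\}$ on the $x_1$-space. It is an open neighborhood of $0$.

\begin{assumption}[Reduced reachability]\label{as:reach}
From every initial state, some bounded measurable input steers \eqref{eq:red} into $\mathbf O$ in finite time.
\end{assumption}

A bounded measurable input is an $L^1$ limit of uniformly bounded piecewise constant ones. By Gronwall's lemma, the latter therefore suffice to reach an open set. We use this without further comment.

For comparison, \cite{SAP1} takes $m=2$ and bounds $h_1$, $\partial_{x_2}h_1$ and $h_2$ by a continuous function of $x$ alone. Its remaining hypotheses provide $\mathcal C^1$ functions $V_1$ and $\psi$, with $V_1$ positive definite and proper, a function $\alpha$ of class $\mathcal K_\infty$ and $\varepsilon,M>0$ such that
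\begin{gather}
\partial_{x_1}V_1(x_1)\cdot F_1(x_1,\psi(x_1),u)\leq\varepsilon[\alpha(M)-\alpha(V_1(x_1))]\quad\text{for all }x_1,u,\label{eq:old1}\\
\A:=\{x:V_1(x_1)\leq M,\ x_2=\psi(x_1)\}\subset\{V_\ell<v_\ell\}.\label{eq:old2}
\end{gather}
These hypotheses imply Assumptions \ref{as:growth} and \ref{as:reach}: take $v=(\psi(\xi),0)$.

\subsection{Class of controllers}

We use the controllers of \cite{PGT,SAP1}.

\begin{dfn}
A \emph{hybrid feedback law} has a countable set $Q$ of \emph{modes} and, for each $q\in Q$,
\begin{itemize}
\item closed sets $C_q$ and $D_q$ whose union is $\R^n$;
\item a continuous function $\varphi_q:C_q\to\R$;
\item an outer semicontinuous map $G_q:D_q\rightrightarrows Q$ with nonempty values, locally bounded uniformly in $q$.
\end{itemize}
The sets $C_q$ must form a locally finite cover of $\R^n$.
\end{dfn}

The closed loop is
$$\dot x=F(x,\varphi_q(x))\ \text{ if }x\in C_q,\qquad q^+\in G_q(x)\ \text{ if }x\in D_q,$$
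where $q$ is constant during flows and $x$ is unchanged by jumps. Solutions are defined on hybrid time domains, with time $t$ and jump count $j$ \cite{GST}. They need not be unique. A solution is \emph{complete} if its domain is unbounded.

\begin{dfn}
The origin is \emph{globally asymptotically stable} if the following hold for all initial modes. For each $\varepsilon>0$ there is $\delta>0$ such that $|x(0,0)|\leq\delta$ implies $|x(t,j)|\leq\varepsilon$ throughout. Moreover, every maximal solution is complete and $x(t,j)\to0$ as $t+j\to\infty$.
\end{dfn}

\begin{note}\label{rem:ext}
A point outside $D_q$ is interior to $C_q$, so a flow starts from it by Peano's theorem. Hence a maximal solution with finitely many jumps and bounded $x$ flows for an infinite time.
\end{note}

\section{Main result}\label{sec:main}

We begin with the open-loop problem. Let $\mathcal R(x)$ and $\mathcal R_1(\xi)$ be the sets reachable in nonnegative time, with piecewise constant inputs, by \eqref{eq:sys} from $x$ and by \eqref{eq:red} from $\xi$.

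\begin{prop}\label{prop:reach}
Under Assumption \ref{as:growth}, $\overline{\mathcal R(x)}=\overline{\mathcal R_1(x_1)}\times\R^{m-1}$ for every $x\in\R^n$.
\end{prop}

The main result is its feedback counterpart.

\begin{thm}\label{thm:main}
Let Assumptions \ref{as:local} and \ref{as:growth} hold and let $0<\tilde v_\ell<v_\ell$. The following statements are equivalent.
\begin{enumerate}
\item[(a)] Assumption \ref{as:reach} holds.
\item[(b)] Some hybrid feedback law makes the origin globally asymptotically stable for \eqref{eq:sys}.
\item[(c)] Some hybrid feedback law with three modes does so and has two further properties. Every maximal solution jumps finitely many times and eventually follows the local loop. If $V_\ell(x(0,0))<\tilde v_\ell$, it follows the local loop for all $t\geq0$.
\end{enumerate}
\end{thm}

Here is the idea of the proof. We cover the space of the first $n-1$ coordinates by ordered patches. On each patch, one value of $x_m$ and one value of $u$ lead towards earlier patches. Perturbing the values of $x_m$ lifts the patches to pairwise disjoint subsets of $\R^n$. A single mode can then carry all their controls, together with $\varphi_\ell$. The other two modes sweep $x_m$ up and down at high gain until one of these subsets is met.

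The third mode cannot be dispensed with.

\begin{thm}\label{thm:lower}
For every $n\geq2$ there is a system \eqref{eq:sys} with $m=2$ that satisfies Assumptions \ref{as:local}--\ref{as:reach} and whose origin is not made globally asymptotically stable by any hybrid feedback law with at most two modes. One can take $f_2=1$, and $h_1=0$, $h_2=0$ for $|u|\geq2$.
\end{thm}

Two modes do suffice when \eqref{eq:old1} is weakened to an inequality for the single input value $\varphi_\ell(x)$.

\begin{prop}\label{prop:two}
Let $m=2$, let Assumptions \ref{as:local} and \ref{as:growth} hold and let $0<\tilde v_\ell<v_\ell$. Suppose that there are $\mathcal C^1$ functions $V_1\geq0$ and $\psi$ on $\R^{n-1}$, with $V_1$ proper, such that
\begin{equation}\label{eq:two}
\partial_{x_1}V_1(x_1)\cdot F_1(x,\varphi_\ell(x))<0\quad\text{if }x_2=\psi(x_1)\text{ and }V_\ell(x)\geq\tilde v_\ell.
\end{equation}
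Then statement (c) holds with two modes.
\end{prop}

Conditions \eqref{eq:old1}--\eqref{eq:old2} give \eqref{eq:two} for $\max_{\A}V_\ell<\tilde v_\ell<v_\ell$, which is the range of thresholds used in the proof in \cite{SAP1}. Hybrid local stabilizers, as in \cite{SAP2}, are treated in Remark \ref{rem:hybrid}.

\section{Illustration}\label{sec:illustration}

When $x_1$ is scalar, the criterion is a pointwise sign test.

\begin{cor}\label{cor:scalar}
Let $m=n$ and let Assumptions \ref{as:local} and \ref{as:growth} hold. Statements (a)--(c) hold if and only if, for each $\xi\neq0$, there is $v\in\R^m$ with $\xi F_1(\xi,v)<0$.
\end{cor}

\begin{proof}
If $\xi>0$ and $F_1(\xi,\cdot)\geq0$, the set $\{x_1\geq\xi\}$ is invariant under all inputs, so (b) fails. Conversely, assume the sign condition, let $\xi>0$ and put $b=\inf\mathcal R_1(\xi)$. If $b>0$, a constant input with $F_1(b,v)<0$ takes the points near $b$ below $b$, which is absurd. So $b\leq0$ and $\mathcal R_1(\xi)$ meets $\mathbf O$. Negative $\xi$ are treated symmetrically.
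\end{proof}

The example of \cite{SAP1,SAP2} is
$$\dot x_1=x_1+x_2+\theta[x_1^2+(1+x_1)\sin u],\qquad\dot x_2=u.$$
It is stabilized for sufficiently small $\theta>0$ in \cite{SAP1}, and for $\theta=0.1$ in \cite{SAP2}. The controllability matrix of its linearization has determinant $-(1+\theta)$. Assumption \ref{as:growth} is clear, and the sign test is passed by choosing $v_2$. Hence, for \emph{every} $\theta\neq-1$, any linear feedback stabilizing the linearization extends to a three-mode global stabilizer.

Next consider
$$\dot x_1=x_1^2-x_1+x_2\sin u,\qquad\dot x_2=u.$$
For $u=0$ and $x_1>1$, the state $x_1$ increases whatever $x_2$ is. No choice of $V_1$ and $\psi$ can therefore satisfy \eqref{eq:old1}. Yet $\varphi_\ell(x)=-x_2$ is a local stabilizer, and the sign test is passed with $v_3=\pi/2$. Theorem \ref{thm:main} applies.

Corollary \ref{cor:scalar} also covers the chains $\dot x_i=x_{i+1}+h_i(x,u)$, $1\leq i\leq n$, with bounded $h_i$ of any size. For them, every local stabilizer as in Assumption \ref{as:local} extends to a three-mode global one.

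Finally, the growth condition on $h_1$ cannot be relaxed to $|h_1|\leq c|u|$, however small $c>0$ is. The system
$$\dot x_1=x_1-cx_2+\tanh x_2+cu,\qquad\dot x_2=u$$
satisfies Assumption \ref{as:reach}. The variable $\eta=x_1-cx_2$ obeys $\dot\eta=\eta+\tanh x_2$, so the linearization is controllable and Assumption \ref{as:local} holds. However, no input makes a solution leave $\{\eta\geq1\}$.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition \ref{prop:reach}}

We use the Nagumo--Brezis theorem \cite{Bre}: if $g$ is locally Lipschitz, $K$ is closed and $\dist(X+tg(X),K)=o(t)$ as $t\downarrow0$ for all $X\in K$, then $K$ is forward invariant for $\dot X=g(X)$.

The inclusion $\subset$ is immediate. For the converse, call \emph{level $k$} the system formed by the first $k$ equations of \eqref{eq:sys}, with state $(x_1,\dots,x_k)$ and independent inputs $x_{k+1},\dots,x_{m+1}$. Level $m$ is \eqref{eq:sys} and level $1$ is \eqref{eq:red}. We show by descending induction that
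$$\overline{\mathcal R(x)}=K_k\times\R^{m-k},$$
where $K_k$ is closed and forward invariant for level $k$ under every constant input. For $k=m$ this follows from continuous dependence on initial conditions.

Assume it for some $k\geq2$. Take the vector field of level $k$ with input $(s,0,\dots,0)$ and divide it by $|s|$, which does not affect invariance. By Assumption \ref{as:growth}, it converges locally uniformly to $\pm(0,\dots,0,f_k)$ as $s\to\pm\infty$. The limits are locally Lipschitz, so the solutions converge and $K_k$ is invariant for both limits. Since $f_k$ does not vanish, their orbits are the entire lines in the direction $x_k$. Thus $K_k=K_{k-1}\times\R$ with $K_{k-1}$ closed.

Let $g$ be the vector field of level $k-1$ for a constant input $(c_k,\dots,c_{m+1})$, and let $X\in K_{k-1}$. The solution of level $k$ from $(X,c_k)$ with input $(c_{k+1},\dots,c_{m+1})$ stays in $K_k$. Its projection is a curve in $K_{k-1}$ that leaves $X$ with velocity $g(X)$. By the Nagumo--Brezis theorem, $K_{k-1}$ is forward invariant for $g$. This completes the induction.

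The closed set $K_1$ contains $x_1$ and is invariant under piecewise constant inputs. It therefore contains $\overline{\mathcal R_1(x_1)}$.\qed

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proofmain}

Clearly (c) implies (b). Under (b), a maximal solution from $(\xi,0,\dots,0)$ enters $\{V_\ell<v_\ell\}$ at a finite hybrid time. Until then, $v=(x_2,\dots,x_m,u)$ is bounded and piecewise continuous, and it steers \eqref{eq:red} from $\xi$ into $\mathbf O$. This gives (a).

Now assume (a). Write $x=(y,z)$ with $y\in\R^{n-1}$ and $z=x_m$, put $\pr x=y$, and split $F=(Y,Z)$ accordingly. By Proposition \ref{prop:reach}, every state can be steered into $\{V_\ell<v_\ell\}$. Following the local loop, it can then be steered into any neighborhood of $0$. Projecting these trajectories, we obtain:
\begin{quote}
$(\ast)$ the system $\dot y=Y(y,z,w)$, with piecewise constant inputs $(z,w)$, can be steered from every point into every neighborhood of $0$.
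\end{quote}

\paragraph{Step 1: the local set.}
We first replace a sublevel set of $V_\ell$ by a set whose boundary contains no vertical segment.

\begin{lem}\label{lem:local}
There are a compact set $\Sigma_0$, with $\{V_\ell\leq\tilde v_\ell\}\subset\Sigma_0\subset\{V_\ell<v_\ell\}$, and an open set $\Omega_0$, with $0\in\Omega_0\subset\pr\Sigma_0$, such that:
\begin{enumerate}
\item[(i)] for $y\notin\Omega_0$, the line $\{y\}\times\R$ meets $\Sigma_0$ in a finite set;
\item[(ii)] every neighborhood of $\Sigma_0$ contains a compact neighborhood of $\Sigma_0$ that is forward invariant for the local loop.
\end{enumerate}
\end{lem}

\begin{proof}
Let $c=(\tilde v_\ell+v_\ell)/2$ and $\delta=(v_\ell-\tilde v_\ell)/4$. By Weierstrass approximation in the $\mathcal C^1$ norm, there is a polynomial $\hat V$ with $|\hat V-V_\ell|<\delta$ on $\{V_\ell\leq v_\ell\}$ and $\partial_x\hat V\cdot F(x,\varphi_\ell(x))<0$ on $\{\tilde v_\ell\leq V_\ell\leq v_\ell\}$.

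For $c\leq c'\leq c+\delta$, let $L(c')=\{V_\ell\leq v_\ell,\ \hat V\leq c'\}$. This compact set contains $\{V_\ell\leq\tilde v_\ell\}$ and lies in $\{V_\ell<v_\ell\}$. It is forward invariant, because $V_\ell>\tilde v_\ell$ at those of its points where $\hat V=c'$. Set
$$\Sigma_0=L(c),\qquad\Omega_0=\pr\{V_\ell<v_\ell,\ \hat V<c\}.$$
The sets $L(c')$ with $c'>c$ are neighborhoods of $\Sigma_0$ and decrease to it, which gives (ii).

Let $y\notin\Omega_0$. If $(y,z)\in\Sigma_0$, then $\hat V(y,z)=c$. In that case the line $\{y\}\times\R$ also meets $\{V_\ell=v_\ell\}$, where $\hat V>c$. So $\hat V(y,\cdot)-c$ is a nonzero polynomial, and (i) follows.
\end{proof}

\paragraph{Step 2: ordered patches.}
Write $D^+\beta(y;p)=\limsup_{h\downarrow0}[\beta(y+hp)-\beta(y)]/h$.

\begin{lem}\label{lem:patch}
For $k\geq1$ there are $z_k,w_k\in\R$, $r_k,\kappa_k>0$ and proper $1$-Lipschitz functions $\beta_k:\R^{n-1}\to[0,\infty)$ with the following properties. Put
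$$\Omega_k=\{\beta_k<r_k\},\qquad P_k=\{\beta_k\leq r_k\}\setminus(\Omega_0\cup\dots\cup\Omega_{k-1}).$$
Then the sets $\Omega_k$, $k\geq0$, cover $\R^{n-1}$, each $P_k$ is nonempty, and
\begin{equation}\label{eq:dini}
D^+\beta_k(y;Y(y,z_k,w_k))\leq-2\kappa_k\quad\text{on a neighborhood of }P_k.
\end{equation}
\end{lem}

\begin{proof}
Consider first a constant input $(z,w)$, the field $g=Y(\cdot,z,w)$, and a solution $\gamma:[0,T]\to\R^{n-1}$ of $\dot y=g(y)$, with $T>0$, that ends in an open set $U$. Let $\lambda$ be a Lipschitz constant of $g$ on $\gamma([0,T])+\B$. Choose $\kappa>0$ so small that $\delta:=4\kappa Te^{\lambda T}<1$ and $\gamma(T)+\delta\B\subset U$. Define
$$\beta(y)=\min_{0\leq t\leq T}\big\{e^{-\lambda t}|y-\gamma(t)|+2\kappa(T-t)\big\},\qquad r=3\kappa T.$$
This function is nonnegative, proper and $1$-Lipschitz, and $\{\beta<r\}$ contains the arc $\gamma$.

The open set $\{\beta<4\kappa T\}\setminus(\gamma(T)+\delta\B)$ contains $\{\beta\leq r\}\setminus U$. Take $y$ in this open set and a minimizer $t$. Then $|y-\gamma(t)|<\delta$, and hence $t<T$. As $h\downarrow0$,
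$$|y+hg(y)-\gamma(t+h)|\leq e^{\lambda h}|y-\gamma(t)|+o(h).$$
Using $t+h$ in the minimum that defines $\beta(y+hg(y))$, we get $D^+\beta(y;g(y))\leq-2\kappa$.

By $(\ast)$, each $y\notin\Omega_0$ is joined to $\Omega_0$ by finitely many such arcs. Treat them from last to first. For the last arc take $U=\Omega_0$, and for each other arc take as $U$ the set $\{\beta<r\}$ just built. This gives a finite list of open sets, the last of which contains $y$. Countably many lists suffice to cover $\R^{n-1}\setminus\Omega_0$, and we concatenate them. The set $U$ used for $\beta_k$ is one of $\Omega_0,\dots,\Omega_{k-1}$, so \eqref{eq:dini} holds.

Finally, discard the indices with $P_k=\emptyset$. This changes neither the other $P_k$ nor the covering property. Infinitely many indices remain, since each $\Omega_k$ is bounded.
\end{proof}

Put $P_0=\pr\Sigma_0$. The compact sets $P_k$, $k\geq0$, cover $\R^{n-1}$. They form a locally finite family, because $\Omega_k$ misses $P_l$ for $l>k$.

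For $k\geq1$, choose a bounded open neighborhood $U_k$ of $P_k$ on which \eqref{eq:dini} holds. Choose an open interval $I_k\ni z_k$ such that $|Y(y,z,w_k)-Y(y,z_k,w_k)|\leq\kappa_k$ on $U_k\times I_k$. Since $\beta_k$ is $1$-Lipschitz, the solutions of $\dot x=F(x,w_k)$ in $U_k\times I_k$ satisfy
\begin{equation}\label{eq:decrease}
\tfrac{d}{dt}\beta_k(y(t))\leq-\kappa_k\quad\text{almost everywhere.}
\end{equation}

\paragraph{Step 3: lifting the patches to disjoint sets.}
We construct inductively, for $k\geq1$, pairwise disjoint finite sets $J_k\subset I_k$ and compact sets
$$\Sigma_k\subset P_k\times J_k\quad\text{with}\quad\pr\Sigma_k=P_k,\quad\Sigma_k\cap\Sigma_0=\emptyset.$$
Let $y\in P_k$. By Lemma \ref{lem:local}(i), there is a height $z(y)\in I_k\setminus(J_1\cup\dots\cup J_{k-1})$ with $(y,z(y))\notin\Sigma_0$. For a small closed ball $B_y$ centered at $y$, the set $B_y\times\{z(y)\}$ still misses $\Sigma_0$. Finitely many of these balls cover $P_k$. Let $J_k$ be the set of their heights, and $\Sigma_k$ the union of the corresponding sets $(B_y\cap P_k)\times\{z(y)\}$.

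The sets $\Sigma_k$, $k\geq0$, are compact, pairwise disjoint and form a locally finite family. Each is thus at a positive distance from the union of the others. Take $\rho_k\in(0,1]$ at most one third of that distance, and so small that $N_k:=\Sigma_k+\rho_k\B$ satisfies
$$N_0\subset\{V_\ell<v_\ell\},\qquad N_k\subset U_k\times I_k\quad(k\geq1).$$
The $N_k$ are pairwise disjoint, and their projections form a locally finite family. For $k\geq1$, let $M_k=1+\max_{N_k}|F(\cdot,w_k)|$. Choose $\sigma_0\geq\sigma_1\geq\dots>0$ with
\begin{equation}\label{eq:sigma}
\sigma_k\leq\frac{\rho_k}{2}\quad(k\geq0),\qquad4\sigma_k\leq\frac{\kappa_k\rho_k}{2M_k}\quad(k\geq1).
\end{equation}
Put
$$S_k=\Sigma_k+\sigma_k\B,\quad S_k^\circ=\{\dist(\cdot,\Sigma_k)<\sigma_k\},\quad N_k^\circ=\{\dist(\cdot,\Sigma_k)<\rho_k\}.$$
By Lemma \ref{lem:local}(ii), we may take $\sigma_0$ so small that
\begin{equation}\label{eq:stay}
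\text{solutions of the local loop starting in $S_0$ stay in $N_0^\circ$.}
\end{equation}
Let $N,N^\circ,S,S^\circ$ be the unions of these sets over $k\geq0$. The sets $N$ and $S$ are closed, and $S\subset N^\circ$.

\paragraph{Step 4: the feedback law.}
By local finiteness, there is a continuous $H:\R^{n-1}\to(0,\infty)$ with $|z|<H(y)$ on $N$. For the same reason, the $1$-Lipschitz function
$$\mu(y)=\inf_{k\geq0}\{\sigma_k+\dist(y,\pr N_k)\}$$
is positive. It satisfies $\mu\leq\sigma_k$ on $\pr N_k$.

Assumption \ref{as:growth} with $k=m$ gives $Y=o(|u|)$ and $Z=f_m(x)u+o(|u|)$, locally uniformly in $x$. Hence, for a smooth and sufficiently large $\Gamma:\R^n\to(0,\infty)$, the feedbacks $\varphi_q=q\,\sign(f_m)\,\Gamma$, $q=\pm1$, yield
\begin{equation}\label{eq:fast}
q\dot z\geq1,\qquad|\dot y|\leq\frac{\mu(y)}{20}\,\frac{|\dot z|}{1+z^2}.
\end{equation}

Let $Q=\{-1,0,1\}$. For mode $0$, set
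$$C_0=N,\qquad D_0=\R^n\setminus N^\circ,\qquad G_0=\{1\},\qquad
\varphi_0=\begin{cases}\varphi_\ell&\text{on }N_0,\\ w_k&\text{on }N_k,\ k\geq1.\end{cases}$$
For $q=\pm1$, set
$$C_q=\{qz\leq H(y)\}\setminus S^\circ,\qquad D_q=S\cup\{qz\geq H(y)\},$$
with $G_q=\{0\}$ on $S$ and $G_q=\{-q\}$ on $\{qz\geq H(y)\}$. These last two closed sets are disjoint, and $\varphi_0$ is continuous by Step 3. The data thus define a hybrid feedback law. A jump to mode $0$ takes place in exactly one $S_k$. We call it a \emph{capture of index $k$}.

\paragraph{Step 5: convergence.}

\begin{lem}\label{lem:sweep}
Suppose that a maximal solution is in mode $\pm1$ at some hybrid time, with $y=y^0$. Then it is later captured, and $|y-y^0|<\mu(y^0)$ at the first such capture.
\end{lem}

\begin{proof}
Follow the solution until its first capture or its second jump, whichever comes first, and to its end if neither occurs. This part has at most two flow intervals, and $z$ is monotone on each. Therefore $\int|\dot z|/(1+z^2)\,dt\leq2\pi$. By \eqref{eq:fast}, $\log\mu(y)$ varies by at most $\pi/10<\log2$. Throughout this part, we thus have
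$$|y-y^0|\leq2\mu(y^0)\cdot\frac{2\pi}{20}<\mu(y^0).$$
In particular $H(y)$ is bounded. During a flow in mode $q$, the quantity $qz$ increases at rate at least $1$ and is at most $H(y)$. So each flow interval is bounded, $x$ is bounded on it, and it ends with a jump by Remark \ref{rem:ext}.

Suppose that neither of the two jumps is a capture. The second flow then joins $\{z\geq H(y)\}$ and $\{z\leq-H(y)\}$, in one direction or the other. Since the sets $P_k=\pr\Sigma_k$ cover $\R^{n-1}$, there are $k$ and $z^*$ with $(y^0,z^*)\in\Sigma_k$. Along this flow $|y-y^0|<\mu(y^0)\leq\sigma_k$. Hence $(y,z^*)\in S_k^\circ$, and so $|z^*|<H(y)$. It follows that $z-z^*$ changes sign. When it vanishes, $x\in S^\circ$, where no flow is allowed in modes $\pm1$. This is a contradiction.
\end{proof}

A flow in mode $0$ stays in a single $N_k$. If $k\geq1$, it lasts a finite time by \eqref{eq:decrease}, and a jump to mode $1$ follows. Hence a maximal solution either follows the local loop in $N_0$ forever without jumping, and then converges to $0$, or is captured at least once.

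Consider a capture of index $k\geq1$, at a point whose projection is $y^a$. Then $\beta_k(y^a)\leq r_k+\sigma_k$. The next jump occurs in $N_k\setminus N_k^\circ$, at distance at least $\rho_k/2$ from the point of capture. It therefore comes after a time at least $\rho_k/(2M_k)$. By \eqref{eq:decrease} and \eqref{eq:sigma}, $\beta_k$ has meanwhile decreased by at least $4\sigma_k$. By Lemma \ref{lem:sweep} a new capture follows, after a further displacement of $y$ smaller than $\sigma_k$. Let $l$ be its index and $y^b$ the projection of the point where it occurs. Then
\begin{equation}\label{eq:progress}
\beta_k(y^b)\leq\beta_k(y^a)-3\sigma_k\leq r_k-2\sigma_k.
\end{equation}
If $l>k$, then $\beta_k\geq r_k$ on $P_l$ and $\dist(y^b,P_l)\leq\sigma_l\leq\sigma_k$. This gives $\beta_k(y^b)\geq r_k-\sigma_k$, against \eqref{eq:progress}. So $l\leq k$. Since $\beta_k\geq0$, the first inequality in \eqref{eq:progress} shows that $l=k$ can occur only finitely many times in a row.

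A capture of index $0$ therefore occurs after finitely many jumps. By \eqref{eq:stay}, the solution never meets $D_0$ again. It follows the local loop forever and converges to $0$.

Finally, let $V_\ell(x(0,0))<\tilde v_\ell$, so that $x(0,0)\in S_0^\circ$. If the initial mode is $\pm1$, no flow is possible and the solution jumps at once to mode $0$. In all cases it follows the local loop for all $t\geq0$, with $V_\ell$ nonincreasing. This gives stability and completes the proof of (c).\qed

\begin{note}\label{rem:hybrid}
Replace Assumption \ref{as:local} by the existence of a hybrid law, with a finite set $Q_\ell$ of modes, that makes the origin locally asymptotically stable, as in \cite{SAP2}. Keep Assumption \ref{as:growth}. Then a global hybrid stabilizer exists if and only if \eqref{eq:red} can be steered from everywhere arbitrarily close to $0$, and $|Q_\ell|+3$ modes suffice.

Necessity is proved as above. For sufficiency, $(\ast)$ follows from Proposition \ref{prop:reach}. Choose a ball $R\B$ in the local basin, and $\varepsilon>0$ such that local solutions from $2\varepsilon\B$ stay in $\{|x|<R\}$. Repeat Steps 2--4 with $\Sigma_0=\varepsilon\B$, $\Omega_0=\{|y|<\varepsilon\}$ and $\rho_0\leq\varepsilon$, omitting the requirements on $N_0$ and $S_0$ that involve Assumption \ref{as:local}. Leave $N_0$ and $N_0^\circ$ out of the definition of mode $0$, and let the jumps from modes $\pm1$ in $S_0$ lead to a fixed mode of $Q_\ell$. Restrict the local law to $R\B$, and add jumps from its modes to mode $1$ on $\{|x|\geq R\}$.

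A solution that stays in the local modes converges. By Step 5, every other maximal solution eventually enters them from $S_0$, and then stays in them. Solutions starting in $\Sigma_0$ are in a local mode before any flow, which gives stability.
\end{note}

\subsection{Proof of Theorem \ref{thm:lower}}

The example uses a wall of equilibria in the space of states and inputs, a classical obstacle to continuous feedback (see \cite[Section 2.1]{Son}). A winding argument shows that it also defeats two modes. For $x=(x_1,x_2)\in\R^{n-1}\times\R$, put $a(x)=\max\{0,1-|x|\}$ and
$$\chi(x,u)=\min\big\{1,\big||u|-a(x)\big|\big\},\qquad\zeta(x,u)=\max\big\{0,\ a(x)-|u|,\ |x_1|-\tfrac12\big\}.$$
Consider
\begin{equation}\label{eq:counter}
\dot x_1=-\chi(x,u)\,\zeta(x,u)\,x_1,\qquad\dot x_2=\chi(x,u)\,u.
\end{equation}
This has the form \eqref{eq:sys}, with $f_1=-\max\{0,|x_1|-\frac12\}x_1$, $f_2=1$, and $h_1,h_2$ vanishing for $|u|\geq2$. So Assumption \ref{as:growth} holds. Assumption \ref{as:local} holds with $\varphi_\ell=-x_2$, $V_\ell=|x|^2$ and $v_\ell=1/9$, because $\chi,\zeta\geq1/3$ when $|x|\leq1/3$ and $u=-x_2$. In the reduced system, $v=(0,2)$ brings $\xi$ into $\{|\xi|<1\}$, and then $v=(0,0)$ makes it converge to $0$. So Assumption \ref{as:reach} holds.

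Suppose that a law with at most two modes makes the origin globally asymptotically stable.

\paragraph{Step 1: three closed sets.}
If $x\in C_q\setminus\{0\}$, then $|\varphi_q(x)|\neq a(x)$, since otherwise there is a constant complete solution at $x$. Define
\begin{align*}
E_0&=\bigcup_q\{x\in C_q\setminus\{0\}:|\varphi_q(x)|<a(x)\},\\
E_\pm&=\bigcup_q\{x\in C_q\setminus\{0\}:\pm\varphi_q(x)>a(x)\}.
\end{align*}
Making the inequalities non-strict does not change these sets. They are therefore closed in $\R^n\setminus\{0\}$, and they cover it. Each mode places a point in at most one of them, so
\begin{equation}\label{eq:notriple}
E_0\cap E_+\cap E_-=\emptyset.
\end{equation}
Note also that $E_0\subset\{|x|<1\}$.

\paragraph{Step 2: motion on a vertical line.}
Fix a unit vector $\mathbf e\in\R^{n-1}$. Let $\Pi=\{(s\mathbf e,x_2):s\geq\frac12\}$, and let $\Lambda=\{\mathbf e/2\}\times\R$ be the edge of this half-plane, ordered by $x_2$. The set $K=E_0\cap\Lambda$ is compact.

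Along every solution $|x_1|$ is nonincreasing. For a solution starting on $\Lambda$, we thus have $\zeta=0$ until it meets $E_0$, and it stays on $\Lambda$ until then. As it converges to $0$, it must meet $K$. In particular $K\neq\emptyset$.

A solution starting in a component of $\Lambda\setminus K$ therefore reaches an endpoint of that component. If it first reaches the upper endpoint, then $\dot x_2>0$ at times arbitrarily shortly before. At these times $x\in E_+$, so the endpoint belongs to $E_+$. Likewise, if it first reaches the lower endpoint, that endpoint belongs to $E_-$. We conclude that
\begin{equation}\label{eq:gaps}
\min K\in E_+,\qquad\max K\in E_-,\qquad p\in E_-\ \text{ or }\ p'\in E_+
\end{equation}
for every bounded component $(p,p')$ of $\Lambda\setminus K$.

\paragraph{Step 3: the winding number.}
Let $d_\pm=\dist(\cdot,E_\pm\cap\Pi)$. By \eqref{eq:notriple}, the function $\tau=d_+/(d_++d_-)$ is well defined and continuous on $E_0\cap\Pi$. It takes values in $[0,1]$, and equals $0$ on $E_+$ and $1$ on $E_-$.

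Define $\omega=\exp(2\pi i\tau)$ on $E_0\cap\Pi$ and $\omega=1$ on $(E_+\cup E_-)\cap\Pi$. The definitions agree on the overlap of these two closed sets, so $\omega$ is continuous on $\Pi$. Since $\Pi$ is convex, $\omega=\exp(2\pi i\Theta)$ for a continuous $\Theta:\Pi\to\R$. On the connected set $\Pi\cap\{|x|\geq1\}$ we have $\omega=1$, so we may take $\Theta=0$ there. Moreover, $\Theta$ is constant on the closure of each component of $\Lambda\setminus K$. It thus vanishes at $\min K$ and at $\max K$.

On $K$, the function $\nu=\Theta-\tau$ is continuous and integer valued, hence locally constant. By \eqref{eq:gaps}, $\nu(\min K)=0$ and $\nu(\max K)=-1$. Let $p$ be the largest point of $K$ with $\nu(p)\geq0$. Then $p<\max K$, and local constancy forces $p$ to be the lower endpoint of a bounded component $(p,p')$ of $\Lambda\setminus K$. By \eqref{eq:gaps}, $\tau(p)=1$ or $\tau(p')=0$. Hence
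$$\nu(p')-\nu(p)=\tau(p)-\tau(p')\geq0,$$
which contradicts the choice of $p$.\qed

\subsection{Proof of Proposition \ref{prop:two}}

Put $d=x_2-\psi(x_1)$, $W=V_1+d^2/2$ and $b(x)=\partial_xW(x)\cdot F(x,\varphi_\ell(x))$. The function $W$ is proper. By \eqref{eq:two}, $b<0$ on $\{d=0,\ V_\ell\geq\tilde v_\ell\}$. Let $Q=\{1,2\}$, $G_q=\{3-q\}$ and
\begin{align*}
C_1&=\{V_\ell\leq v_\ell\}\cup\{b\leq-|d|\},&D_1&=\{V_\ell\geq v_\ell\}\cap\{b\geq-|d|\},\\
C_2&=\{V_\ell\geq\tilde v_\ell\}\cap\{b\geq-2|d|\},&D_2&=\{V_\ell\leq\tilde v_\ell\}\cup\{b\leq-2|d|\}.
\end{align*}
Then $d\neq0$ on $C_2$, and $D_1\cap D_2=\emptyset$. By Assumption \ref{as:growth}, $\partial_xW\cdot F(x,u)=d\,f_2\,u+o(|u|)$, locally uniformly in $x$. For a smooth and sufficiently large $\Gamma$, the feedback $\varphi_2=-\Gamma d\,f_2$ thus gives $\dot W\leq-1$ on $C_2$. Take $\varphi_1=\varphi_\ell$.

A solution that enters $\{q=1,\ V_\ell<v_\ell\}$ follows the local loop from then on, without jumping. A maximal solution with $V_\ell(x(0,0))<\tilde v_\ell$ is in this set before any flow. It remains to show that every maximal solution enters it.

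Suppose that one does not. Its flows in mode $1$ then lie in the closed set $\{V_\ell\geq v_\ell,\ b\leq-|d|\}$, because $V_\ell$ would drop below $v_\ell$ from any point where $V_\ell=v_\ell$. On this set $\dot W=b<0$. So $W$ is nonincreasing and $x$ is bounded. By compactness, $\dot W$ is bounded above by a negative constant during flows, and the total flow time is finite. The sets $D_1$ and $D_2$ are closed and disjoint, and the speed is bounded. Consecutive jumps are therefore separated by a uniformly positive time, and there are finitely many of them. This contradicts Remark \ref{rem:ext}.\qed

\section{Conclusion}\label{sec:conclusion}

For backstepping systems with sublinear non-triangular perturbations, a continuous local stabilizer extends to a global hybrid one exactly when the reduced system satisfies a reachability condition. Three modes are always enough and are sometimes needed. The general three-mode law is built from open-loop trajectories and high gains, and is not given by a closed formula. We have not characterized the systems of this class for which two modes suffice; Proposition \ref{prop:two} gives only a sufficient condition.

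\end{document}
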